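# The Teaching Dimension of Communicating Nonparametric Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a teacher needs in multi-learner nonparametric teaching (MINT), where $d$ kernel learners take functional gradient steps and may recombine their models linearly between steps. Zhang et al. (2023) stated an $O(1/(dt))$ bound on the smallest of the learners' squared gradients after $t$ rounds, and gave no rate for the effect of communication. We determine the iterative teaching dimension when the teacher plans the communication. Let $N_\epsilon$ be the least number of shared kernel centres that approximate the targets within $\epsilon$. For $d\ge3$ and under a non-degeneracy condition, the dimension lies between $N_\epsilon/d$ and $\lceil N_\epsilon/(d-2)\rceil+2$, in every norm and for smooth convex losses. A teacher who knows neither the losses nor the learning rates needs at most twice this upper bound. It follows that the *sum* of the squared gradients can be made $O(1/(dt))$. This rate is optimal, and it is a factor of order $d$ below what any teacher can guarantee without communication. For Matérn kernels of smoothness $s$ in $n$ variables, the optimal number of rounds is $\Theta(1+\epsilon^{-n/s}/d)$, whereas learners who only average their models need $\Omega(\epsilon^{-2})$.

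## 1 Introduction

In machine teaching [3], a teacher knows a target model and chooses the data from which a learner must acquire it. Iterative teaching [4] treats learners that make one update per example. The least number of rounds needed for a given accuracy is the *iterative teaching dimension*. Nonparametric teaching [2] poses this problem for functional gradient descent in a reproducing kernel Hilbert space (RKHS).

Zhang, Cao, Liu, Tsang and Kwok [1] extended the problem to $d$ learners with separate targets, and called the extension MINT. In vanilla MINT the learners work independently. In communicated MINT the teacher also supplies a matrix with unit row sums, by which the learners recombine their models before each step. The main bounds [1, Theorems 8 and 10] concern random and greedy functional teaching (RFT and GFT). They have the form

$$
\min_{i}\ (\text{squared gradient of learner } i)\ \le\ \frac{2\cdot(\text{total initial loss})}{d\,\eta\,t}, \tag{1}
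$$

where $\eta$ is the smallest learning rate. The GFT bound has a further term that need not tend to zero.

However, the numerator in (1) is a sum over $d$ learners, so the factor $1/d$ does not make any learner faster than it would be alone. The bound also says nothing about the other $d-1$ learners. The result on communication [1, Theorem 13] compares losses within one round and gives no rate. It has thus remained open how many rounds communication can save.

We answer this question by choosing the matrices with the whole teaching sequence in view. The learners' update is that of [1], and every label is true. The key observation is that a gradient step taken by one learner can deliver a separately prescribed coefficient to each of the $d$ learners. Our contributions are as follows.

- We determine the teaching dimension of communicated MINT, target by target, up to a factor $d/(d-2)$ and an additive constant (Theorem 7). For the square loss the factor is $d/(d-1)$, and a variant of the model has an exact formula (Proposition 8).
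- We replace the minimum in (1) by the sum over all learners and keep the rate $1/(dt)$, with no additive term and no dependence on $\eta$ (Theorem 10). The initial loss is replaced by the squared norm of the target, which is unavoidable. The rate is optimal and is unattainable in vanilla MINT (Proposition 4).
- We show that matrices with bounded entries suffice, at the cost of a constant factor and a logarithmic term (Theorem 11).
- For Matérn kernels we find the optimal exponents for chosen and for random examples (Theorem 12). Greedy selection is polynomially faster in $L_p$ for $p>2$, and gains at most a logarithm in $L_2$. In this setting, that answers the question of [1] on when greedy teaching beats random teaching.

## 2 Related Works

**Machine teaching.** The closest work is [1], from which we take the model. Later papers carry nonparametric teaching to implicit neural representations, graph learners and attention learners [7–9]. Label synthesis [5] speeds up parametric learners by altering labels, and lists lower bounds on the iterative teaching dimension as an open problem. Classroom teaching [6] gives common examples to parametric learners who share one target. We know of no earlier bound that quantifies the rounds saved by communication in MINT.

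**Stochastic functional optimization.** Vanilla RFT is stochastic gradient descent on noiseless data, studied for kernels in [10]. The best known last-iterate rates are $O(1/t)$ for the square loss [11] and $O(\log^3 t/t)$ for smooth convex losses [12]. Applied to each learner, they bound the total error by about $\|\boldsymbol f^*\|_{\mathcal H^d}^2/t$. Theorem 10 gains a factor of order $d$ over this.

**Greedy approximation and bilinear control.** Approximation of several functions from shared atoms is studied in [13, 14]. The energy argument in Lemma 9 is standard, and its combination with power function bounds follows [15, 16]. The Sobolev approximation rates for greedy points [16] and random points [17] are also known. What is new here is that gradient learners can be made to realize such approximants at almost $d$ centres per round.

The change of variables in Lemma 6 is a usual device of bilinear control [18]. Signed time-varying weights are known to give consensus in finite time [19]. The cancellation used for Theorem 11 resembles the register programs of [20].

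## 3 Background

**Notation.** Let $K$ be a positive semidefinite kernel on $\mathcal X$ with RKHS $\mathcal H$, and write $K_x=K(x,\cdot)$. Elements of $\mathcal H^d$ are columns $\boldsymbol f=(f_1,\dots,f_d)^T$, with $\|\boldsymbol f\|_{\mathcal H^d}^2=\sum_i\|f_i\|_{\mathcal H}^2$. In $\mathbb R^d$ we use the Euclidean norm $|\cdot|$, the standard basis $e_i$ and the all-ones vector $\mathbf 1$. For $a\in\mathbb R^d$ and $f\in\mathcal H$, the element $af\in\mathcal H^d$ has components $a_if$.

Given a distribution $\mathbb P$ on $\mathcal X$ for which $K$ is measurable, $\|\boldsymbol f\|_p$ is the $L_p(\mathbb P)$ norm of $x\mapsto|\boldsymbol f(x)|$. We put $\|\boldsymbol f\|_\infty=\sup_x|\boldsymbol f(x)|$. For a finite set $S$ of *centres*, $V_S=\operatorname{span}\{K_x:x\in S\}$.

**Definition 1** (Shared sparsity). *Fix a seminorm $\|\cdot\|$ on $\mathcal H^d$ and a target $\boldsymbol f^*$. Then $N_\epsilon$ is the least size of a set $S$ such that $\|\boldsymbol u-\boldsymbol f^*\|<\epsilon$ for some $\boldsymbol u\in V_S^d$.*

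**Functional gradient descent.** Learner $i$ has a loss $\mathcal L_i(v,y)$ and a learning rate $\eta_i$. When it holds $g$ and receives the example $(x,f_i^*(x))$, it adds $\psi_i(g(x),x)K_x$ to its model, where

$$
\psi_i(v,x)=-\eta_i\,\partial_v\mathcal L_i\big(v,f_i^*(x)\big).
$$

We call this number its *response*. A *residual loss* is one of the form $\ell_i(v-y)$.

## 4 MINT with planned communication

We first fix the protocol. We then show the limits of vanilla teaching, and finally turn to communication. All proofs are in Appendix B.

### 4.1 Teaching settings

The learners start from $\boldsymbol f^0=0$. In round $t=0,1,\dots$, the teacher chooses a real matrix $A^t$ with $A^t\mathbf 1=\mathbf 1$ and one input $x_i^t$ for each learner. The learners compute

$$
\boldsymbol g^t=A^t\boldsymbol f^t,\qquad f_i^{t+1}=g_i^t+\psi_i\big(g_i^t(x_i^t),x_i^t\big)K_{x_i^t}. \tag{2}
$$

Vanilla MINT is the case $A^t=I$. The communicating teacher of [1] takes $A^t$ to minimize $\|A\boldsymbol f^t-\boldsymbol f^*\|_{\mathcal H^d}$. We drop this one-step rule and let the teacher choose the matrices.

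The outcome of $T$ rounds is $\boldsymbol g^T$. The teaching dimension $T_\epsilon$ is the least $T$ for which $\|\boldsymbol g^T-\boldsymbol f^*\|<\epsilon$ can be achieved. Appendix A treats other initializations and outcomes read after a gradient step. To compare with [1], we also track the squared gradients

$$
m_{i,t}(x)=\big(\partial_v\mathcal L_i(g_i^t(x),f_i^*(x))\big)^2.
$$

As in [1], a *gray-box* teacher sees the models but knows neither the losses nor the learning rates.

**Assumption 2.** *We have $K(x,x)\le M_K$ for all $x$. Each $\mathcal L_i(\cdot,y)$ is convex, and its derivative is $L$-Lipschitz and vanishes exactly at $y$. The learning rates are constant in time, with $0<\eta_i\le1/(2LM_K)$.*

The bounds on the kernel, the smoothness and the step size are those of [1]. Assumption 2 is in force throughout. Most of our upper bounds need one more condition.

**Assumption 3** (Anchor). *The teacher has a point $z$ such that $K(z,x)\ne0$ for all $x$, and the responses $\psi_i(0,z)$ are not all equal.*

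The first part holds at every $z$ for Gaussian, Laplace and Matérn kernels. The second holds wherever two targets have opposite signs. For learners with a common rate and a common strictly convex residual loss, it holds wherever two targets differ. Some condition of this kind is necessary (Appendix A).

A *random teacher* with $T$ rounds receives $dT$ independent draws from $\mathbb P$. It may use only these inputs and the anchor, with repetitions allowed.

### 4.2 Vanilla multi-learner teaching

By induction on (2), whatever the matrices are,

$$
\boldsymbol g^t\in V_S^d,\quad\text{where } S \text{ is the set of inputs used so far and } |S|\le dt. \tag{3}
$$

In vanilla MINT each model involves only its own $t$ centres. These counts give the following limits.

**Proposition 4** (Lower bounds). *Let $d\ge2$ and $k\ge1$. There is an instance with the loss $\frac12(v-y)^2$ and $L=M_K=1$ that satisfies Assumption 3 and has the following properties. Every learner has initial loss $\frac12$. For every teacher and every $i$,*

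$$
\int m_{i,t}\,d\mathbb P\ \ge\ \frac12=\frac{\|f_i^*\|_{\mathcal H}^2}{16k}
$$

*whenever $t\le k$ in vanilla MINT, and whenever $dt\le k$ in communicated MINT.*

In the worst case, the total squared gradient is therefore at least $\|\boldsymbol f^*\|^2_{\mathcal H^d}/(16t)$ without communication and $\|\boldsymbol f^*\|^2_{\mathcal H^d}/(16dt)$ with it.

The initial loss here does not depend on $k$, so it cannot replace the norm of the target in an upper bound. In particular, (1) needs this replacement if its left side is read as a mean squared gradient. The statement in [1] uses a second-order Taylor approximation of that mean.

The next lemma covers vanilla MINT and every form of model averaging. We use it in Section 5.

**Lemma 5** (Slow growth under averaging). *If all $A^t$ have nonnegative entries and $Y=\max_i\sup_x|f_i^*(x)|$, then $\|g_i^t\|_{\mathcal H}^2\le tY^2/(3M_K)$ for all $i$ and $t$.*

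### 4.3 Communicated multi-learner teaching

Call $\boldsymbol w\in\mathcal H^d$ *available* after $t$ rounds if $\boldsymbol w=M\boldsymbol f^t$ for some matrix with $M\mathbf 1=\mathbf 1$. Any available function can be made the outcome. Let $G$ be the group of invertible matrices with unit row sums.

**Lemma 6** (Sharing a gradient step). *Let $\boldsymbol w$ be available after $t$ rounds, let $Q\in G$, and let $x_1,\dots,x_d\in\mathcal X$. Put $c_i=\psi_i\big((Q\boldsymbol w)_i(x_i),x_i\big)$. One more round, with these inputs, makes the following function available:*

$$
\boldsymbol w+\sum_{i=1}^d c_i\,(Q^{-1}e_i)\,K_{x_i}.
$$

The step of learner $i$ thus reaches everyone, with weights given by a column of $Q^{-1}$. Two obstacles remain. The columns must add up to $\mathbf 1$, and $c_i$ depends on $Q$ through an unknown nonlinear response. We overcome both by keeping two learners at the anchor. This leaves enough freedom to fix each other learner's prediction at its next input, and hence its response, in advance.

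**Theorem 7** (Teaching dimension of communicated MINT). *Let $d\ge3$ and let Assumption 3 hold. Let $|S|\le N$, $\boldsymbol u\in V_S^d$, $\zeta>0$ and $b=\lceil N/(d-2)\rceil$. Using only inputs in $S\cup\{z\}$, a teacher can achieve $\|\boldsymbol g^T-\boldsymbol u\|<\zeta$ for any prescribed*

- *$T\ge b+2$, if it knows the losses and learning rates;*
- *$T\ge2b+3$, in the gray-box setting;*
- *$T\ge b+4$, in the gray-box setting when the losses are known to be residual losses.*

*Consequently, for every seminorm and every $\epsilon>0$,*

$$
\Big\lceil\frac{N_\epsilon}{d}\Big\rceil\ \le\ T_\epsilon\ \le\ \Big\lceil\frac{N_\epsilon}{d-2}\Big\rceil+2.
$$

The two sides involve neither the losses nor the learning rates, and no similarity between the targets is assumed. For the square loss the gap narrows further.

**Proposition 8.** *Suppose that all losses are $\frac12(v-y)^2$ and the learning rates are known.*

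*(a) If $d\ge2$ and Assumption 3 holds, then $T_\epsilon\le\lceil N_\epsilon/(d-1)\rceil+2$.*

*(b) If the row-sum constraint is dropped and no $f_i^*$ has a zero, then $T_\epsilon=\lceil N_\epsilon/d\rceil$ for every $d\ge1$.*

To obtain rates, the teacher first computes an approximant $\boldsymbol u$ by running GFT or RFT privately on the whole vector of targets.

**Lemma 9** (Sufficient descent for the teacher's plan). *Let $P$ be the orthogonal projection onto $V_{S_0}$ for a finite set $S_0$. Let $\rho>0$ satisfy $\sup_x\|K_x-PK_x\|_{\mathcal H}^2\le\rho$. For inputs $x_0,x_1,\dots$, put*

$$
\boldsymbol r_0=\boldsymbol f^*-P\boldsymbol f^*,\qquad \boldsymbol r_{k+1}=\boldsymbol r_k-\rho^{-1}\boldsymbol r_k(x_k)\,(K_{x_k}-PK_{x_k}).
$$

*Then $\boldsymbol f^*-\boldsymbol r_k$ has its centres in $S_0\cup\{x_0,\dots,x_{k-1}\}$, and*

$$
\sum_k|\boldsymbol r_k(x_k)|^2\le\rho\|\boldsymbol f^*\|_{\mathcal H^d}^2,\qquad \|\boldsymbol r_k\|_\infty^2\le\rho\|\boldsymbol f^*\|_{\mathcal H^d}^2.
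$$

With a budget of $N$ points, *greedy* selection takes any $x_k$ with $|\boldsymbol r_k(x_k)|^2\ge\frac{N+1/2}{N+1}\|\boldsymbol r_k\|_\infty^2$. A maximizer will do when one exists. *Random* selection draws $x_k$ from $\mathbb P$. The lemma gives, respectively,

$$
\min_{0\le k\le N}\|\boldsymbol r_k\|_\infty^2\le\frac{\rho\|\boldsymbol f^*\|_{\mathcal H^d}^2}{N+1/2},
\qquad
\mathbb E\min_{0\le k\le N}\|\boldsymbol r_k\|_2^2\le\frac{\rho\|\boldsymbol f^*\|_{\mathcal H^d}^2}{N+1}. \tag{4}
$$

**Theorem 10** (Convergence for planned GFT and RFT). *Let $d\ge3$, let Assumption 3 hold, and fix $t\ge5$. A gray-box teacher with greedy selection achieves*

$$
\sup_x\sum_{i=1}^d m_{i,t}(x)\ \le\ \frac{18L^2M_K\|\boldsymbol f^*\|_{\mathcal H^d}^2}{d\,t}.
$$

*A gray-box random teacher achieves the same bound for $\mathbb E\sum_i\int m_{i,t}\,d\mathbb P$.*

By Proposition 4, both bounds are optimal up to an absolute constant. If each target has norm at most one, the average learner has squared gradient $O(1/(dt))$. A learner in a class of $d$ therefore needs of order $d$ times fewer rounds than it would need alone in the worst case.

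The matrices in Theorem 7 can have very large entries. The speed-up does not depend on this.

**Theorem 11** (Bounded communication). *Let $d\ge3$ and let Assumption 3 hold. Suppose that the losses are residual losses, that $\inf_x|K(z,x)|>0$, and that $\boldsymbol f^*(z)\notin\mathbb R\mathbf 1$. There are constants $\epsilon_0,\Gamma,C_0>0$, depending only on the kernel, the anchor, the targets and the learners, such that the following holds.*

*Let $\boldsymbol u=\sum_{l=1}^Na_lK_{x_l}$ satisfy $\|\boldsymbol u-\boldsymbol f^*\|_\infty\le\epsilon_0$, and put $\Lambda=\sum_l|a_l|$. A gray-box teacher achieves $\boldsymbol g^T=\boldsymbol u$ with all matrix entries in $[-\Gamma,\Gamma]$ and*

$$
T\le18\Big\lceil\frac N{d-2}\Big\rceil+9\log_2(2+\Lambda)+C_0.
$$

The greedy plan in Theorem 10 has $\Lambda\le\sqrt{N/M_K}\,\|\boldsymbol f^*\|_{\mathcal H^d}$, by Lemma 9 and the Cauchy–Schwarz inequality. Under the hypotheses of Theorem 11, its rate $1/(dt)$ therefore holds for all large $t$ with matrices bounded independently of $t$.

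## 5 Examples and Results

**MINT with Matérn kernels.** Let $\mathcal X=[0,1]^n$ with the uniform distribution, and let $s>n/2$ be an integer. Let $K$ be the translation-invariant kernel with Fourier transform $(1+|\omega|^2)^{-s}$. It is strictly positive, and its RKHS is the Sobolev space of order $s$.

**Theorem 12.** *Let $d\ge3$, $2\le p\le\infty$ and $\gamma=\frac sn-\frac12+\frac1p$. Consider the number $T$ of rounds needed to achieve $\|\boldsymbol g^T-\boldsymbol f^*\|_p<\epsilon$, in the worst case over targets that satisfy $\|\boldsymbol f^*\|_{\mathcal H^d}\le1$ and Assumption 3. For small $\epsilon$, the following hold with constants depending only on $n,s,p$.*

*(a) With nonnegative matrices, and in particular in vanilla MINT, every teacher needs $T=\Omega(\epsilon^{-2})$.*

*(b) For success probability $1/2$, the best random teacher has*
$$
T=\Omega\big(\epsilon^{-1/\gamma}/d\big)\quad\text{and}\quad T=O\big(1+\epsilon^{-1/\gamma}\log(1/\epsilon)/d\big).
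$$

*(c) The best teacher has $T=\Theta(1+\epsilon^{-n/s}/d)$. This is attained by a grid followed by greedy selection, and the plan has $\log(2+\Lambda)=O(\log(1/\epsilon))$.*

*The upper bounds hold in the gray-box setting.*

Since $n/s<2$, communication improves the exponent of $\epsilon$ even for three learners, and negative weights are necessary for this. Greedy selection has a better exponent than random selection exactly when $p>2$. For the Laplace kernel on an interval with uniform error, it needs order $1+\epsilon^{-1}/d$ rounds, while random teaching needs at least order $\epsilon^{-2}/d$.

**MINT with Gaussian kernels.** The experiments in [1] use a Gaussian kernel. For this kernel, polylogarithmically many rounds suffice.

**Proposition 13.** *Let $K(x,x')=\exp(-\lambda|x-x'|^2)$ on $[0,1]^n$, with $\lambda>0$. Let $d\ge3$, $\|\boldsymbol f^*\|_{\mathcal H^d}\le1$, and let Assumption 3 hold. For small $\epsilon$, a gray-box teacher achieves $\|\boldsymbol g^T-\boldsymbol f^*\|_\infty<\epsilon$ with*

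$$
T=O_{n,\lambda}\left(1+\frac1d\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^n\right).
$$

**MINT on colour images.** On a set of $N$ pixels, the Gaussian kernel sections span all functions. Take three square-loss learners with a common known rate, and an RGB image with at least one pixel that is not gray. Proposition 8(a) teaches the image to any accuracy in $\lceil N/2\rceil+2$ rounds.

## 6 Concluding Remarks and Future Work

With planned communication, the teaching dimension of MINT is essentially the shared sparsity of the targets divided by the number of learners. This gives an optimal convergence bound for the whole class and sharp exponents for Sobolev targets.

Our teachers fix the horizon in advance and use exact arithmetic, and the intermediate models may be far from the targets. The constant $\Gamma$ in Theorem 11 depends on the instance, including $d$. For two learners we cover only the square loss. It remains open how much of the speed-up survives noise, and how much is obtained by the one-step matrix rule of [1].

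# Appendix

## A Additional Discussions

**Outline of planned GFT and RFT.** Given a horizon $t\ge5$, the gray-box teacher proceeds as follows.

1. Put $b=\lfloor(t-3)/2\rfloor$. Use Lemma 9 to compute a plan $\boldsymbol u$ with at most $(d-2)b$ centres.
2. Spend $t-b-1$ rounds recording the responses that will be needed.
3. In each of the next $b$ rounds, add $d-2$ terms of $\boldsymbol u$ to the available function.
4. In the last round, cancel the surplus multiple of $K_z$.

**Other initializations.** For arbitrary $\boldsymbol f^0$, the first matrix can copy $f_1^0$ to everyone. Subtracting $f_1^0$ from all models commutes with matrices that have unit row sums. It changes the responses to $\psi_i(v+f_1^0(x),x)$, which keep every property used below. The upper bounds for such matrices therefore hold with $\boldsymbol f^*-\mathbf 1f_1^0$ as the target, with Assumption 3 read for the shifted responses.

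**Ending on a gradient step.** Let $\boldsymbol r=\boldsymbol g^T-\boldsymbol f^*$. Complete round $T$ by giving every learner one input $x$ with $|\boldsymbol r(x)|\le\|\boldsymbol r\|_p$. The response of learner $i$ is at most $|r_i(x)|/(2M_K)$ in absolute value, and $|K|\le M_K$. Hence $\|\boldsymbol f^{T+1}-\boldsymbol f^*\|_p\le\frac32\|\boldsymbol r\|_p$.

**Why non-degeneracy is needed.** On $N$ points, let $K(x,x')$ be $1$ for $x=x'$ and $0$ otherwise. Let $f_1^*\equiv1$ and let all other targets be zero. At a point where every model vanishes, only learner 1 has a nonzero response. The union of the supports thus grows by at most one point per round. Uniform error below $1$ takes at least $N$ rounds, however large $d$ is.

## B Detailed Proofs

**Proof of Proposition 4.** Let $\mathcal X=\{1,\dots,4k\}$ with the uniform distribution. Put $K(x,x)=1$, and $K(x,x')=\frac12$ for $x\ne x'$. Let $\sigma(x)=(-1)^x$ and $f_i^*=(-1)^i\sigma$. Every point is an anchor. Since $\sigma=\sum_x2\sigma(x)K_x$, we have $\|\sigma\|_{\mathcal H}^2=8k$.

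In both cases of the statement, $g_i^t$ has at most $k$ centres. Off these centres it equals a constant $c$. At least $k$ even and $k$ odd points are not centres, so

$$
\int m_{i,t}\,d\mathbb P\ge\tfrac14\big((c-1)^2+(c+1)^2\big)\ge\tfrac12. \qquad\blacksquare
$$

**Proof of Lemma 5.** Convex combinations do not increase the largest norm among the models. Consider a step from $g$ on the example $(x,y)$, with response $c$. Then $c$ has the sign of $y-g(x)$, and $|c|\le|y-g(x)|/(2M_K)$. Thus $c\,g(x)\le cy-2M_Kc^2$, and

$$
\|g+cK_x\|_{\mathcal H}^2\le\|g\|_{\mathcal H}^2+2cy-3M_Kc^2\le\|g\|_{\mathcal H}^2+\frac{y^2}{3M_K}.
$$

The claim follows by induction. $\blacksquare$

**Proof of Lemma 6.** Write $\boldsymbol w=M\boldsymbol f^t$ and choose $A^t=QM$. Then $\boldsymbol f^{t+1}=Q\boldsymbol w+\sum_ic_ie_iK_{x_i}$. Multiply by $Q^{-1}$, which has unit row sums. $\blacksquare$

**Proof of Theorem 7.** The lower bound is (3). The upper bound on $T_\epsilon$ follows from the first claim, because the inequality in Definition 1 is strict.

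Put $\kappa=K(z,z)>0$. For $v\in\mathbb R^d$, define

$$
\Psi(v)=\big(\psi_i(v_i,z)\big)_{i=1}^d,\qquad \Phi(v)=v+\kappa\Psi(v).
$$

When all learners take a step at $z$, their values at $z$ change from $v$ to $\Phi(v)$. Number the learners so that $\psi_1(0,z)>\psi_2(0,z)$. Since $\kappa\psi_1(\cdot,z)$ is $\frac12$-Lipschitz,

$$
\theta:=1+\kappa\psi_1(1,z)-\kappa\psi_2(0,z)>\tfrac12. \tag{5}
$$

The first two coordinates of $\Psi(e_3)$ differ, while those of every vector in $\operatorname{span}(\mathbf 1,e_3)$ agree. Hence

$$
\mathbf 1,\ e_3,\ \Psi(e_3)\ \text{are linearly independent, and so are}\ \mathbf 1,\ e_3,\ \Phi(e_3). \tag{6}
$$

*Step 1: the first round.* Give $z$ to everyone. Learners 1 and 2 now hold distinct multiples of $K_z$. Their affine combinations fill the line $\mathbb RK_z$, so $aK_z$ is available for every $a\in\mathbb R^d$.

*Step 2: adding $d-2$ centres per round.* Padding with $z$ if necessary, write

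$$
\boldsymbol u=\sum_{l=1}^b\sum_{j=3}^da_{l,j}K_{x_{l,j}},\qquad a_{l,j}\in\mathbb R^d.
$$

After an arbitrarily small change of the coefficients, we may assume that $\mathbf 1,e_1,a_{l,3},\dots,a_{l,d}$ is a basis for each $l$.

Let $\tau$ be a large parameter. In this step, $O(\cdot)$ refers to $\tau\to\infty$ with all other data fixed. We show that $l$ further rounds make available

$$
\boldsymbol w_l=\sum_{l'\le l}\sum_{j=3}^da_{l',j}K_{x_{l',j}}+\beta_lK_z,\qquad \beta_l=\theta^l\tau e_1+O(1). \tag{7}
$$

Step 1 gives the case $l=0$. For the induction, write $\boldsymbol w=\boldsymbol w_{l-1}$, $\tau'=\theta^{l-1}\tau$, $a_j=a_{l,j}$ and $x_j=x_{l,j}$. Put

$$
x_1=x_2=z,\qquad v_1=1,\quad v_2=0,\qquad v_j=f_j^*(x_j)-1\quad(j\ge3),
$$

and let $c_i=\psi_i(v_i,x_i)$. These numbers do not depend on $\tau$, and $c_j>0$ for $j\ge3$. Define the $i$-th row $Q_i$ of a matrix $Q$ by the $d$ equations

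$$
Q_i\mathbf 1=1,\qquad Q_ia_j=c_j\delta_{ij}\quad(j\ge3),\qquad Q_i\boldsymbol w(x_i)=v_i. \tag{8}
$$

We have $\boldsymbol w(x_i)=\tau'K(z,x_i)e_1+O(1)$. Divide the last equation by $\tau'K(z,x_i)\ne0$. As $\tau\to\infty$, the system tends to the nonsingular system whose last equation is $Q_ie_1=0$. So for large $\tau$ it has a unique solution, and $Q=O(1)$. The last equation in (8) then gives $Qe_1=O(1/\tau)$, and hence $Q\boldsymbol w(z)=O(1)$. Using (8) for $i=1,2$, we get

$$
Q\boldsymbol w(z)=e_1+\sum_{j\ge3}\xi_je_j,\qquad \xi_j=O(1).
$$

The range of $Q$ contains $\mathbf 1,e_3,\dots,e_d$, and therefore also $e_1$. Thus $Q\in G$, and

$$
Q^{-1}e_j=a_j/c_j\quad(j\ge3),\qquad Q^{-1}e_1=\boldsymbol w(z)+O(1),\qquad Q^{-1}e_2=-\boldsymbol w(z)+O(1).
$$

The last identity uses $\sum_iQ^{-1}e_i=\mathbf 1$.

Apply Lemma 6. By (8), the responses are exactly the numbers $c_i$. The learners $j\ge3$ contribute $\sum_ja_jK_{x_j}$. Learners 1 and 2 change the coefficient $\beta_{l-1}$ to

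$$
\tau'e_1+(c_1-c_2)\kappa\tau'e_1+O(1)=\theta\tau'e_1+O(1).
$$

This proves (7).

*Step 3: removing the anchor term.* Fix $\tau$ large enough for all $b$ rounds of Step 2, and large enough that $\boldsymbol w_b(z)\notin\mathbb R\mathbf 1$. Since $d\ge3$, there are vectors $\beta'$ arbitrarily close to $-\beta_b$ such that $\mathbf 1,\boldsymbol w_b(z),\beta'$ are independent. By (6), some $Q\in G$ maps this triple to $\mathbf 1,e_3,\Psi(e_3)$. Lemma 6, with all inputs equal to $z$, makes available

$$
\boldsymbol w_b+Q^{-1}\Psi(e_3)K_z=\boldsymbol u+(\beta_b+\beta')K_z.
$$

This is as close to $\boldsymbol u$ as we wish, and $b+2$ rounds have been used.

*Step 4: the gray-box teacher.* The construction depends on the learners only through the numbers

$$
\Psi(0),\qquad \psi_1(1,z),\qquad \psi_3(1,z),\qquad \psi_j\big(f_j^*(x_{l,j})-1,\,x_{l,j}\big).
$$

A response can be read from the change in the model, because $K_x\ne0$ for every $x$. The first round reveals $\Psi(0)$.

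As long as learners 1 and 2 hold distinct multiples of $K_z$, the teacher can hand any multiple of $K_z$ to any learner. In each probing round, it hands $K_z/\kappa$ to learner 1 and $0$ to learner 2, and gives both the input $z$. By (5), they again hold distinct multiples afterwards. Since $K_z$ has no zero, each other learner can be given any prescribed value at any prescribed input in that round.

One probing round reveals $\psi_1(1,z)$ and $\psi_3(1,z)$, and $b$ more reveal the remaining numbers. Then $\tau e_1K_z$ is still available, and Steps 2 and 3 apply. The total is $2b+3$ rounds.

For residual losses, the remaining numbers equal $-\eta_j\ell_j'(-1)$. One round reveals them all, and the total is $b+4$. In every case, extra probing rounds extend the schedule to any larger $T$. $\blacksquare$

**Proof of Proposition 8.** We may assume $1\le N_\epsilon<\infty$. Fix an approximant $\boldsymbol u$ as in Definition 1. Here $\psi_i(v,x)=\eta_i(f_i^*(x)-v)$.

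(a) Split the terms of $\boldsymbol u$ into batches $\sum_{j=1}^{d-1}a_jK_{x_j}$, padding the last batch. Perturb the coefficients so that $\mathbf 1,a_1,\dots,a_{d-1}$ is a basis for every batch. Choose $\alpha\in\mathbb R^d$ whose coordinates in each of these bases are all nonzero. In particular, $\alpha\notin\mathbb R\mathbf 1$. After one round at $z$, the function $\tau\alpha K_z$ is available.

Suppose the available function $\boldsymbol w$ is the sum of the earlier batches and $(\tau'\alpha+O(1))K_z$, where $\tau'$ is a fixed positive multiple of $\tau$. In the basis of the next batch, write

$$
\alpha=\omega_0\mathbf 1+\sum_{j=1}^{d-1}\omega_ja_j,\qquad \boldsymbol w=\mathbf 1h_0+\sum_{j=1}^{d-1}a_jh_j.
$$

Then $h_j=\tau'\omega_jK_z+O(1)$ for $0\le j<d$. For large $\tau$, the numbers

$$
c_j=\frac{\eta_j\big(f_j^*(x_j)-h_0(x_j)\big)}{1+\eta_jh_j(x_j)}=-\frac{\omega_0}{\omega_j}+O(1/\tau),\qquad 1\le j<d,
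$$

are well defined and nonzero. Define $Q\in G$ by $Qa_j=c_je_j$. Then $(Q\boldsymbol w)_j=h_0+c_jh_j$, so the response of learner $j$ at $x_j$ is $c_j$.

Learner $d$ holds $h_0$ and is given $z$. Its response is $-\eta_d\kappa\tau'\omega_0+O(1)$, and

$$
Q^{-1}e_d=\mathbf 1-\sum_ja_j/c_j=\alpha/\omega_0+O(1/\tau).
$$

Lemma 6 therefore adds the batch and replaces $\tau'$ by $(1-\eta_d\kappa)\tau'>0$.

After all batches we have $\boldsymbol w=\boldsymbol u+\beta K_z$, with $\boldsymbol w(z)\notin\mathbb R\mathbf 1$ for large $\tau$. If $d\ge3$, Step 3 above finishes the proof.

If $d=2$, write a vector near $-\beta$ as $\beta'=\mu\boldsymbol w(z)+\nu\mathbf 1$. Put

$$
v_i=\frac{\eta_if_i^*(z)-\nu}{\eta_i+\mu},\qquad\text{so that}\qquad \Psi(v)=\mu v+\nu\mathbf 1.
$$

Since $\eta_1f_1^*(z)\ne\eta_2f_2^*(z)$, an arbitrarily small change of $\mu$ makes $v_1,v_2$ well defined and distinct. Take $Q\in G$ with $Q\boldsymbol w(z)=v$. Then $Q^{-1}\Psi(v)=\beta'$, so one round at $z$ adds $\beta'K_z$.

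(b) Without the row-sum constraint, Lemma 6 holds for every invertible $Q$. Start from $\boldsymbol w=0$ and use batches $\sum_{j=1}^da_jK_{x_j}$, perturbed so that the $a_j$ form a basis. Write the current function as $\boldsymbol w=\sum_ja_jh_j$. Rescaling each $a_j$ by a factor arbitrarily close to one ensures $1+\eta_jh_j(x_j)\ne0$. Put

$$
c_j=\frac{\eta_jf_j^*(x_j)}{1+\eta_jh_j(x_j)}\ne0,\qquad Qa_j=c_je_j.
$$

Learner $j$ holds $c_jh_j$ and responds with $c_j$, so one round adds the batch. Together with (3), this gives the equality. $\blacksquare$

**Proof of Lemma 9.** The claim about centres is immediate. Each component of $\boldsymbol r_k$ is orthogonal to $V_{S_0}$, so its value at $x$ is its inner product with $K_x-PK_x$. Expanding the square gives

$$
\|\boldsymbol r_{k+1}\|_{\mathcal H^d}^2\le\|\boldsymbol r_k\|_{\mathcal H^d}^2-\rho^{-1}|\boldsymbol r_k(x_k)|^2.
$$

Summing proves the first bound. The second follows from $|\boldsymbol r_k(x)|^2\le\rho\|\boldsymbol r_k\|_{\mathcal H^d}^2$. $\blacksquare$

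**Proof of Theorem 10.** Put $b=\lfloor(t-3)/2\rfloor$ and $N=(d-2)b$. Since $b\ge t/6$ and $d-2\ge d/3$, we have $N\ge dt/18$.

Use (4) with $S_0=\emptyset$ and $\rho=M_K$, and let $\boldsymbol u=\boldsymbol f^*-\boldsymbol r_k$ for the minimizing $k$. This function has at most $N$ centres, so Theorem 7 teaches it to any accuracy in $t$ rounds. Assumption 3 implies $\boldsymbol f^*\ne0$, so the bounds in (4) are strictly below $M_K\|\boldsymbol f^*\|_{\mathcal H^d}^2/N$.

For small enough $\zeta$, this last quantity therefore bounds $\|\boldsymbol g^t-\boldsymbol f^*\|_\infty^2$ in the greedy case and $\mathbb E\|\boldsymbol g^t-\boldsymbol f^*\|_2^2$ in the random case. Finally, Assumption 2 gives $\sum_im_{i,t}(x)\le L^2|\boldsymbol g^t(x)-\boldsymbol f^*(x)|^2$. $\blacksquare$

**Proof of Theorem 11.** Keep the notation of the proof of Theorem 7. Put $f^\perp=f-f(z)K_z/\kappa$, and describe the models by the pair $(v,Z)=(\boldsymbol f(z),\boldsymbol f^\perp)$. A matrix acts on both parts, whereas a gradient step at $z$ changes only $v$. Let $\Omega=\mathbb R^d\setminus\mathbb R\mathbf 1$, and choose $\epsilon_0$ smaller than the distance from $\boldsymbol f^*(z)$ to $\mathbb R\mathbf 1$.

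Three rounds at $z$, as in Step 4, reveal $q=\Phi(e_3)$ and the constants $c_j=-\eta_j\ell_j'(-1)>0$ for $j\ge3$. A fourth round hands everyone the zero function and gives them $z$. The state is now $(\Phi(0),0)$, with $\Phi(0)\in\Omega$. These four matrices do not depend on $\boldsymbol u$.

*Step 1: steering the two parts separately.* Let $(v,v',B)\in\Omega\times\Omega\times G$. We claim that two rounds at $z$, followed by one communication, take $(v,Z)$ to $(v',BZ)$.

Choose $v''$ outside the two planes $\operatorname{span}(\mathbf 1,v)$ and $\operatorname{span}(\mathbf 1,B^{-1}v')$. By (6), there are $Q_1,Q_2\in G$ with

$$
Q_1v=e_3,\qquad Q_1v''=q,\qquad Q_2v''=e_3,\qquad Q_2B^{-1}v'=q.
$$

Use the matrices $Q_1$, $Q_2Q_1^{-1}$ and $BQ_2^{-1}$ in turn. The values at $z$ pass through $v,e_3,q,e_3,q,v'$. The product of the three matrices is $B$, which proves the claim.

Near a given triple $(v,v',B)$, we can keep $v''$ fixed, together with the vectors that complete the bases defining $Q_1$ and $Q_2$. The three matrices then depend continuously on the triple. They can therefore be chosen uniformly bounded on any compact set of triples.

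*Step 2: a three-round operation.* Given $B\in G$ and inputs $x_3,\dots,x_d$, apply Step 1 with

$$
v_1'=1,\qquad v_2'=0,\qquad v_j'=\frac{\kappa\big(f_j^*(x_j)-1-(BZ)_j(x_j)\big)}{K(z,x_j)}\quad(j\ge3).
$$

Finish the third round with the inputs $z,z,x_3,\dots,x_d$. Each learner $j\ge3$ predicts $f_j^*(x_j)-1$, so

$$
Z\ \longmapsto\ BZ+\sum_{j\ge3}c_je_jK_{x_j}^\perp. \tag{9}
$$

Taking all $x_j=z$ gives $Z\mapsto BZ$. After each operation, $v_1-v_2=\theta$ and $v_j=v_j'+c_jK(x_j,z)$ for $j\ge3$.

Suppose that $B$ stays in a fixed compact subset of $G$ and that $\|Z\|_\infty$ stays bounded. Since $\inf_x|K(z,x)|>0$, the vectors $v$ and $v'$ then stay in a compact subset of $\Omega$. By Step 1, all communication matrices are uniformly bounded.

*Step 3: adding small terms.* Given $y_3,\dots,y_d\in\mathbb R^d$, define a matrix $E$ by $E\mathbf 1=Ee_2=0$ and $Ee_j=y_j/c_j$ for $j\ge3$. There is a constant $\delta_0>0$ such that $\sum_j|y_j|\le\delta_0$ implies that $E$ has operator norm at most $\frac12$. In that case, define $B$ by

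$$
B^{-1}=(I-E)(2\,\mathbf 1e_1^T-I).
$$

Both $B$ and $B^{-1}$ lie in a fixed compact subset of $G$, and $B^{-1}e_j=-e_j+y_j/c_j$ for $j\ge3$. Apply (9) with $I$, apply it again with $B$ and the same inputs, and then multiply by $B^{-1}$. These three operations give

$$
Z+\sum_jc_j(e_j+B^{-1}e_j)K_{x_j}^\perp=Z+\sum_jy_jK_{x_j}^\perp.
$$

*Step 4: assembling $\boldsymbol u$.* Let $r\ge0$ be the least integer such that $\delta=2^{-r}$ satisfies $(2+\sqrt d)\delta\Lambda\le\delta_0$. Put $h=u_1^\perp$ and $b=\lceil N/(d-2)\rceil$. The matrix $D=2I-\mathbf 1e_1^T\in G$ doubles every vector whose first coordinate is zero. Starting from $Z=0$, proceed as follows.

| Action | Operations | Resulting $Z$ |
|---|---|---|
| Add $\delta e_2h$ by Step 3 | $3b$ | $\delta e_2h$ |
| Apply $D$ repeatedly | $r$ | $e_2h$ |
| Apply $I+\mathbf 1(e_2-e_1)^T$ | $1$ | $(\mathbf 1+e_2)h$ |
| Apply $D^{-1}$ repeatedly | $r$ | $(\mathbf 1+\delta e_2)h$ |
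| Add $\delta(\boldsymbol u^\perp-(\mathbf 1+e_2)h)$ by Step 3 | $3b$ | $\mathbf 1h+\delta(\boldsymbol u^\perp-\mathbf 1h)$ |
| Apply $D$ repeatedly | $r$ | $\boldsymbol u^\perp$ |

In each of the two additions, the coefficients of the functions $K_{x_l}^\perp$ have total norm at most $\delta_0$. So Step 3 applies, and the partial sums are uniformly bounded. Also, $\|\boldsymbol u^\perp\|_\infty\le(1+M_K/\kappa)(\|\boldsymbol f^*\|_\infty+\epsilon_0)$. Hence $\|Z\|_\infty$ is bounded throughout, independently of $\boldsymbol u$, as Step 2 requires.

Finish with Step 1 for $B=I$ and $v'=\boldsymbol u(z)$. By the choice of $\epsilon_0$, this vector lies in a fixed compact subset of $\Omega$. The outcome is $\boldsymbol u$, and the number of rounds is

$$
4+3(6b+3r+1)+2=18b+9r+9.
$$

Since $r\le\log_2(2+\Lambda)+O(1)$, the theorem follows. $\blacksquare$

**Proof of Theorem 12.** The constants $c,C>0$ below depend only on $n,s,p$.

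*Upper bounds.* We use the standard power function estimate [21; 22, Chapter 11]. It states that if every point of the cube is within distance $h$ of $S_0$, then $\sup_x\|K_x-PK_x\|_{\mathcal H}^2\le Ch^{2s-n}$.

For (c), divide $\mathcal X$ into $N=h^{-n}$ equal cubes and let $S_0$ be their midpoints. Take $\rho=CN^{1-2s/n}$. Greedy selection and (4) give a plan with at most $2N$ centres and uniform error at most $CN^{-s/n}$. Now apply Theorem 7 with $N\asymp\epsilon^{-n/s}$.

For (b), let $S_0$ consist of $N$ draws, with $N$ large. Divide $\mathcal X$ into the largest number of equal cubes not exceeding $N/(2\log N)$. Each cube is missed with probability at most $N^{-2}$. So with probability at least $\frac34$ we may take $\rho=C(\log N/N)^{2s/n-1}$.

Run Lemma 9 on $N$ further draws. By (4) and Markov's inequality, with conditional probability at least $\frac34$ some $k\le N$ has $\|\boldsymbol r_k\|_2^2\le4\rho/N$. For this $k$,

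$$
\|\boldsymbol r_k\|_p\le\|\boldsymbol r_k\|_2^{2/p}\|\boldsymbol r_k\|_\infty^{1-2/p}\le\sqrt\rho\,(4/N)^{1/p}\le C(\log N/N)^\gamma.
$$

Apply Theorem 7 with $N\asymp\epsilon^{-1/\gamma}\log(1/\epsilon)$. The success probability is at least $\frac9{16}$.

*Test functions.* Fix $\phi\in C_c^\infty((0,1)^n)$ with value $1$ at the midpoint. For each open cube $R$ of a grid with side $h$, let $\phi_R$ be the copy of $\phi$ scaled to $R$. Put $\mu_R=(1-\Delta)^s\phi_R$. This function is supported in $R$ and satisfies $|\mu_R|\le Ch^{-2s}$.

Since $\phi_R=\int K_y\,\mu_R(y)\,dy$, we have

$$
\langle g,\phi_R\rangle_{\mathcal H}=\int g\,\mu_R\qquad\text{for all } g\in\mathcal H. \tag{10}
$$

Thus the $\phi_R$ are orthogonal, and $\|\phi_R\|_{\mathcal H}^2\asymp h^{n-2s}$.

Suppose that $f=\lambda\phi_R$ on $R$ with $\lambda>0$, and that $g\in V_S$ with $S\cap R=\emptyset$. Then $\langle g,\phi_R\rangle_{\mathcal H}=0$, so $\int(f-g)\mu_R=\lambda\|\phi_R\|_{\mathcal H}^2$. Hölder's inequality gives

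$$
\|f-g\|_{L_p(R)}\ge c\lambda h^{n/p}. \tag{11}
$$

All the lower bounds use $\boldsymbol f^*=af$, where $a_i=(-1)^i/\sqrt d$ and $\|f\|_{\mathcal H}=1$. Any point where $f\ne0$ is an anchor. The function $g=a^T\boldsymbol g^T$ lies in the space $V_S$ of (3), and $\|f-g\|_p\le\|\boldsymbol f^*-\boldsymbol g^T\|_p$.

*Lower bound in (c).* Take $f=\lambda\sum_R\phi_R$, so that $\lambda\asymp h^s$. If $dT\le h^{-n}/2$, at least half of the cubes miss $S$. Summing the squares of (11) with $p=2$ gives $\|f-g\|_p\ge\|f-g\|_2\ge ch^s$. Choosing $h\asymp\epsilon^{1/s}$ with $ch^s\ge\epsilon$ shows that $dT=\Omega(\epsilon^{-n/s})$, and in particular $T\ge1$.

*Lower bound in (a).* Use the same $f$. If the error is below $\epsilon$, then (10) gives

$$
1-\langle g,f\rangle_{\mathcal H}=\lambda\int(f-g)\sum_R\mu_R\le C\epsilon h^{-s}.
$$

Choose $h\asymp\epsilon^{1/s}$ so that the right side is at most $\frac12$. Then $\|\boldsymbol g^T\|_{\mathcal H^d}\ge\|g\|_{\mathcal H}\ge\frac12$. Lemma 5 with $Y\le Ch^s/\sqrt d$ gives $\|\boldsymbol g^T\|_{\mathcal H^d}^2\le CTh^{2s}$. Hence $T=\Omega(\epsilon^{-2})$.

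*Lower bound in (b).* Take $f=\lambda(\phi_R+\phi_{R'})$ for two distinct cubes, so that $\lambda\asymp h^{s-n/2}$. With probability at least $1-2dTh^n$, no draw falls in either cube. In that event one of the two cubes also misses the anchor, and (11) gives an error of at least $ch^{n\gamma}$. Choose $h^n\asymp\epsilon^{1/\gamma}$ so that this is at least $\epsilon$. Success with probability $\frac12$ then requires $dT\ge h^{-n}/4$.

*Coefficients in (c).* By Lemma 9, the coefficients at the greedy points have total norm at most $\sqrt{N/\rho}$. The rest of the plan is an element $\boldsymbol u_0\in V_{S_0}^d$ of norm at most $1+C\sqrt{N/\rho}$. Its coefficient at the midpoint of $R$ is the componentwise inner product of $\boldsymbol u_0$ with $\phi_R$. This has norm at most $Ch^{n/2-s}\|\boldsymbol u_0\|_{\mathcal H^d}$. So $\Lambda$ is bounded by a polynomial in $N$, and hence in $1/\epsilon$. $\blacksquare$

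**Proof of Proposition 13.** For multi-indices $\nu$ of total degree $|\nu|$, the functions

$$
\varphi_\nu(x)=\sqrt{(2\lambda)^{|\nu|}/\nu!}\;x^\nu e^{-\lambda|x|^2}
$$

form an orthonormal basis of $\mathcal H$ [23]. Thus $K_x=\sum_\nu\varphi_\nu(x)\varphi_\nu$. The map $x\mapsto e^{\lambda|x|^2}K_x$ is an $\mathcal H$-valued power series whose coefficients are nonzero multiples of the $\varphi_\nu$.

Let $S_h=\{0,h,\dots,(k-1)h\}^n$. Divided differences on this grid converge to the Taylor coefficients as $h\to0$. Hence $\operatorname{dist}(\varphi_\nu,V_{S_h})\to0$ for every $|\nu|<k$. Moreover, $|\varphi_\nu(x)|\le1$, and on the cube

$$
\sum_{|\nu|\ge k}\varphi_\nu(x)^2=e^{-2\lambda|x|^2}\sum_{j\ge k}\frac{(2\lambda|x|^2)^j}{j!}\le\frac{(2\lambda n)^k}{k!}.
$$

For small $h$, Lemma 9 therefore applies to $S_0=S_h$ with $\rho=2(2\lambda n)^k/k!$. It gives $\|\boldsymbol f^*-P\boldsymbol f^*\|_\infty^2\le\rho$. This is below $\epsilon^2$ for some $k=O(\log(1/\epsilon)/\log\log(1/\epsilon))$. Theorem 7 with $N=k^n$ completes the proof. $\blacksquare$
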